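\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times}

\numberwithin{equation}{section}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Err}{\mathcal E}
\newcommand{\Nor}{\mathcal N}
\newcommand{\KL}[2]{D\big(#1\,\big\|\,#2\big)}

\begin{document}

\title[Input Perturbation and Entropy in Private Output Estimation]{Input Perturbation and Entropy in Nonlinear Output Estimation under Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A private observer can perturb its measurements, perturb its estimates, or randomize in some other way. We compare all these options under $\rho$-zero-concentrated differential privacy ($\rho$-zCDP) for changes of the measured signal of $\ell_2$ norm at most $B$. The measurement noise is white, isotropic and Gaussian, or absent, and accuracy is the mean squared error on the noise-free output. For every nonlinear system and every causal $\rho$-zCDP mechanism, some $11\rho$-zCDP input perturbation mechanism has at most four times its cumulative error, plus a constant, on every trajectory and every horizon. The constants do not depend on the model or its dimension. For Gaussian output perturbation in prediction form and bounded outputs, a filter using input perturbation at the same privacy level loses at most a factor of two, and two is optimal. We also identify the optimal error for a disturbance-free Lipschitz differential equation on a compact set, with a Lipschitz output of topological entropy $h$ and measurement noise of intensity $r$. In the limit of small noise and fast sampling, the least worst-case steady-state error of a mechanism that is $\rho$-zCDP for adaptively chosen inputs is $(2r+B^2/\rho)(h+o(1))$.
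\end{abstract}

\maketitle

\section{Introduction}

Traffic, epidemics and social networks are monitored by running nonlinear model-based estimators on data collected from individuals. If the estimates are published, differential privacy \cite{DMNS} requires randomizing the estimator, and the designer has to decide where the randomness goes. Le Ny \cite{LeNy} formulates this problem for nonlinear observers and discusses two architectures. Input perturbation adds noise to the measurements. It is simple and can be done at the sensor, but the noise takes no account of the model. Output perturbation adds noise after the observer, and \cite{LeNy} calibrates this noise by contraction analysis. That paper also points out that good tracking and low sensitivity are competing goals. Two questions remain. How much can be gained over input perturbation, by any mechanism at all? And which property of the dynamics determines the accuracy that privacy leaves attainable?

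Previous work mostly restricts the model or the mechanism. For linear systems, one can optimize over linear filters and Gaussian noise \cite{LP,DL}, and error bounds are known for specified architectures \cite{YH,LKC}. For static data, Gaussian noise is nearly or asymptotically optimal within classes of additive noise mechanisms \cite{ENU,WBP}, and worst-case optimality results are available for given sets of linear queries \cite{BBNS}. The closest result to ours is that of Nikolov and Tang \cite{NT}: under concentrated differential privacy, Gaussian noise is nearly optimal on every dataset among \emph{unbiased} mean estimators. Observers, however, benefit from a model precisely by being biased toward its trajectories, and they must be causal. A single mechanism whose post-processings are optimal for all priors exists for one counting query \cite{GRS}, but exact optimality of this kind fails for slightly richer queries \cite{BN}. Concerning the second question, topological entropy governs state estimation over digital channels \cite{Savkin,MP,KY}. Privacy limits sensitivity rather than bit rate, so those converse theorems do not apply to it.

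We answer both questions for zero-concentrated differential privacy (zCDP) \cite{BS}, the $\ell_2$ adjacency relation of \cite{LeNy}, white isotropic Gaussian measurement noise (possibly zero), and the mean squared error on the noise-free output.
\begin{enumerate}
\item Every causal private mechanism is matched within a factor $4$ and an additive constant, on all trajectories and horizons at once, by input perturbation with a privacy parameter larger by a universal factor (Theorem \ref{thm: main}). Nothing is assumed about the dynamics or the bias of the mechanism.
\item For mechanisms in prediction form and bounded outputs, essentially no privacy has to be given up. A filter using input perturbation loses a factor $3$, or $2$ if the mechanism is private for adaptively chosen inputs, up to an additive constant (Theorem \ref{thm: same}). The factor $2$ is optimal.
\item For a disturbance-free Lipschitz system on a compact set, with output entropy $h$, the optimal steady-state error under adaptive $\rho$-zCDP is asymptotically $(2r+B^2/\rho)h$ for small noise and fast sampling (Theorem \ref{thm: flow}). Here $B$ is the adjacency radius and $r$ the measurement noise intensity. Input perturbation attains this value, and dropping adaptivity gains at most a factor $2$.
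\end{enumerate}
To our knowledge, these are the first optimality results for private nonlinear observers that do not fix an architecture. For state estimation the comparison holds with a factor that depends on the gain of an observer, and this dependence is unavoidable. Our filters need not be finite-dimensional or efficiently computable. The comparisons do not cover the $\ell_1$ and geometric adjacency relations of \cite{LeNy}, and they are false for mechanisms that only satisfy one $(\epsilon,\delta)$ guarantee.

Section \ref{sec: statement} sets up the problem. Section \ref{sec: input} proves the first result by running the mechanism on a signal resampled from the filtering distributions. Section \ref{sec: feedback} connects a private predictor in feedback, to itself or to a second copy, and shows that the information it releases is bounded by its own error. This gives the second result and, in Section \ref{sec: entropy}, the third. Section \ref{sec: examples} contains the examples establishing sharpness.

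\emph{Notation:} The Euclidean norm is $|\cdot|$. For a signal $a=\{a_k\}_{k\ge0}$, we write $a_{<k}$ and $a_{\le k}$ for its initial segments, $\|a\|_T^2=\sum_{k<T}|a_k|^2$, and $\|a\|$ for its $\ell_2$ norm. Logarithms are natural. Relative entropy, R\'enyi divergence and mutual information are denoted $D$, $D_\alpha$ and $\mathcal I$. We use the chain rule and the data processing inequality for $D$, and the Donsker--Varadhan inequality
\begin{equation}\label{eq: DV}
\E_P F\le D(P\|Q)+\log \E_Q e^{F}.
\end{equation}
The tail function of the standard normal law is $\mathcal Q$.

\section{Problem Statement}\label{sec: statement}

\subsection{Observers and Their Error}

Consider the model
\begin{equation}\label{eq: model}
x_{k+1}=f_k(x_k)+w_k,\qquad s_k=g_k(x_k),\qquad y_k=s_k+v_k,
\end{equation}
with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The $v_k$ are independent $\Nor(0,rI)$ vectors, $r\ge0$, independent of $(x_0,w)$. Until Section \ref{sec: entropy}, the maps $f_k,g_k$, the initial state and the disturbance $w$ are arbitrary, since our bounds hold for each output signal $s$ separately.

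A \emph{mechanism} $M$ publishes at time $k$ a variable $z_k$, with values in a standard Borel space, drawn from a Markov kernel $p_k(\cdot\mid z_{<k},y_{\le k})$. Its estimate $\hat s_k$ is a measurable function of $z_{\le k}$. By conditioning, this describes any causal randomized algorithm. A \emph{predictor} is a mechanism that publishes $z_k$ before reading $y_k$, so that its kernels are $p_k(\cdot\mid z_{<k},y_{<k})$. This is the prediction form used in \cite{LeNy}. We write $P_y^T$ for the law of $z_{<T}$ on the input $y$. The error of $M$ on the output signal $s$ is
\[
\Err_T(M,s)=\E\|\hat s-s\|_T^2,\qquad\text{with input } y=s+v.
\]

\subsection{Concentrated Differential Privacy}

Two measured signals are adjacent if $\|y-y'\|\le B$. A \emph{feedback input} $\psi$ specifies each $y_k=\psi_k(z)$ as a measurable function of what is published before $y_k$ is read, namely $z_{<k}$ in general and $z_{\le k}$ for a predictor. The resulting law of $z_{<T}$ is $P_\psi^T$.

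\begin{definition}\label{def: zcdp}
Let $\rho>0$. A mechanism is \emph{$\rho$-zCDP} if $D_\alpha(P_y^T\|P_{y'}^T)\le\rho\alpha$ for all $\alpha>1$, all $T$ and all adjacent $y,y'$. It is \emph{adaptively $\rho$-zCDP} if the same bound holds for all feedback inputs $\psi,\psi'$ such that $\|\psi(z)-\psi'(z)\|\le B$ for every $z$.
\end{definition}

The first notion is due to Bun and Steinke \cite{BS}, and implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$. The second follows the model of continual release with adaptive inputs \cite{JRSS}. It is the relevant one when the monitored population can react to the published estimates. We use the group privacy bound of \cite{BS} in the following form. For any laws $P_0,\dots,P_j$,
\begin{equation}\label{eq: group}
D_\alpha(P_{i-1}\|P_i)\le\rho\alpha\ \ \forall i,\ \forall\alpha>1
\quad\Longrightarrow\quad
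D_\alpha(P_0\|P_j)\le j^2\rho\alpha\ \ \forall\alpha>1 .
\end{equation}

\subsection{Input and Output Perturbation}

A causal map $G$ between signals has \emph{gain} $\gamma$ if $\|G(y)-G(y')\|_T\le\gamma\|y-y'\|_T$ for all $y,y',T$. The Luenberger-type observers of \cite[Section 4]{LeNy} have finite gain when their contraction condition holds for all inputs. \emph{Output perturbation at level $\sigma$} publishes $G(y)$ plus white Gaussian noise of covariance $\gamma^2\sigma^2I$.

\emph{Input perturbation with variance $\sigma^2$} is the case where $G$ is the identity. It publishes $u=y+\xi$, with $\xi_k$ independent $\Nor(0,\sigma^2I)$, and applies a \emph{filter} $\hat s_k=\varphi_k(u_{\le k})$. If $\varphi_k$ only uses $u_{<k}$, we can delay the publication by one step and obtain a predictor.

Our proofs use only the following consequences of privacy.

\begin{definition}\label{def: kl}
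Let $\sigma>0$, $c\ge0$. A mechanism is \emph{$(\sigma,c)$-private} if
\[
\KL{P_y^T}{P_{y'}^T}\le\frac{\|y-y'\|_T^2}{2\sigma^2}+c\qquad\text{for all } y,y',T.
\]
A predictor is \emph{$(\sigma,c)$-private in closed loop} if, for all signals $y$, feedback inputs $\psi$ and horizons $T$,
\[
\KL{P_y^T}{P_\psi^T}\le\frac{\E_{P_y^T}\|y-\psi(z)\|_T^2}{2\sigma^2}+c .
\]
\end{definition}

\begin{proposition}\label{prop: privacy}
Let $\sigma_0^2=B^2/(2\rho)$.
\begin{enumerate}
\item[(i)] Output perturbation at level $\sigma$ is $(\sigma,0)$-private, and is so in closed loop if it is a predictor. At level $\sigma_0$ it is adaptively $\rho$-zCDP.
\item[(ii)] For each $\sigma<\sigma_0$ there is a finite $c$, depending only on $\rho$ and $\sigma/\sigma_0$, such that every $\rho$-zCDP mechanism is $(\sigma,c)$-private and every adaptively $\rho$-zCDP predictor is $(\sigma,c)$-private in closed loop.
\end{enumerate}
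\end{proposition}

\begin{proof}
(i) For two feedback inputs, let $\Delta=(G(\psi(z))-G(\psi'(z)))/(\gamma\sigma)$. Then $\Delta_k$ is a function of $z_{<k}$, and $\|\Delta\|_T\le\|\psi(z)-\psi'(z)\|_T/\sigma$. Under $P_\psi^T$ the log-likelihood ratio is $\sum_{k<T}(\Delta_k\cdot\xi_k+|\Delta_k|^2/2)$, where $\xi_k$ is standard normal and independent of $z_{<k}$. The chain rule gives $D=\E\|\Delta\|_T^2/2$. If $\|\Delta\|_T^2\le2\rho$ always, the Gaussian exponential martingale gives $D_\alpha\le\rho\alpha$.

(ii) Choose $\lambda>0$ with $(1+\lambda)(1+2\lambda)=\sigma_0^2/\sigma^2$. For $t\ge0$, the integer $j(t)=1+\lfloor t/B\rfloor$ satisfies
\begin{equation}\label{eq: round}
(1+2\lambda)\rho\, j(t)^2\le\frac{t^2}{2\sigma^2}+(1+2\lambda)(1+1/\lambda)\rho .
\end{equation}
For the first claim we may assume, by causality, that $y$ and $y'$ agree from time $T$ on. Cut the segment joining them into $j(\|y-y'\|_T)$ equal pieces and apply \eqref{eq: group}, $D\le D_\alpha$ and \eqref{eq: round}.

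For the second claim, let $P=P_y^T$, $Q=P_\psi^T$ and $N=j(\|y-\psi(z)\|_T)$. For $j\ge1$, define a feedback input by $\psi^j_k=\psi_k$ if $k<T$ and $\|y-\psi(z)\|_{k+1}\le jB$, and $\psi_k^j=y_k$ otherwise. It always lies within $jB$ of $y$. Applying \eqref{eq: group} to the feedback inputs $y+(i/j)(\psi^j-y)$ gives $D_{1+\lambda}(P\|P^T_{\psi^j})\le(1+\lambda)\rho j^2$. The measures $P^T_{\psi^j}$ and $Q$ coincide on $\{N=j\}$, since the two inputs agree there up to time $T$. Hence $P\ll Q$, and $\Lambda=\log(dP/dQ)$ satisfies
\[
\E_P\big[e^{\lambda\Lambda}\mathbf 1_{N=j}\big]\le e^{\lambda(1+\lambda)\rho j^2},
\qquad\text{so}\qquad
\E_P\,e^{\lambda(\Lambda-(1+2\lambda)\rho N^2)}\le\sum_{j\ge1}e^{-\lambda^2\rho j^2}<\infty .
\]
Jensen's inequality and \eqref{eq: round} give the required bound on $\E_P\Lambda$.
\end{proof}

\section{Near-Optimality of Input Perturbation}\label{sec: input}

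Throughout this section, for a $(\sigma,c)$-private mechanism, we put
\[
\theta=\frac{\sigma^2}{\sigma^2+10r},\qquad C=\frac{5c\,\sigma^2}{4\theta^2}.
\]
In particular $C=0$ for output perturbation.

\subsection{Random Signals}

We first let the signal and the horizon be random. From the perturbed measurements we build a second signal, by drawing at each time a fresh sample from the filtering distribution. The same measurements are then explained by a second input and a second white noise. A mechanism run on the second input is uncorrelated with the second noise. A mechanism run on the true input is correlated with it, if it is much more accurate than the filter. Privacy limits the difference between the two situations. The use of a correlation statistic comes from the fingerprinting method \cite{BUV,DSSUV}. The sequential resampling makes it applicable to causal estimation with an arbitrary prior.

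\begin{proposition}\label{prop: bayes}
Let $M$ be $(\sigma,c)$-private. Let the pair $(S,T)$, a signal and a horizon, be random with finitely many values, and suppose that $d:=\E\,\Err_T(M,S)<\infty$. Then input perturbation with variance $\sigma^2/10$ and a suitable bounded filter has average error at most $4d+C$.
\end{proposition}

\begin{proof}
Let $y=S+v$ and $u=y+\xi$, where $\xi_k\sim\Nor(0,\sigma^2I/10)$ and $(S,T)$, $v$, $\xi$ are independent. The white Gaussian signal $\zeta=\theta v-(1-\theta)\xi$ is uncorrelated with $v+\xi$, hence independent of $(S,T,u)$, and
\[
y=\theta S+(1-\theta)u+\zeta .
\]
Let $\chi_k=\mathbf 1_{k<T}$, let $\mathcal F_k$ be generated by $(u_{\le k},\chi_{\le k})$, and let $\bar S_k=\E[S_k\mid\mathcal F_k]$. On the event $\{k<T\}$, $\bar S_k$ is a bounded function of $u_{\le k}$, which we take as $\varphi_k$. We set $\varphi_k=0$ if this event is null. We must bound $e:=\E\|S-\bar S\|_T^2$.

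\emph{Step 1: resampling.} Using independent seeds $\omega_k$, draw $S_k'$ from the conditional law of $S_k$ given $\mathcal F_k$. Define
\[
y'=\theta S'+(1-\theta)u+\zeta,\qquad \xi'=u-y'=\xi+\theta(S-S').
\]
We have $\E\|S'-\bar S\|_T^2=e$ and $\E\|S-S'\|_T^2=2e$. We claim that
\begin{equation}\label{eq: white}
\xi_k'\sim\Nor(0,\sigma^2I/10),\quad\text{independently of }(S'_{\le k},\,y'_{\le k},\,\chi_{\le k},\,\xi'_{<k}).
\end{equation}
Indeed, let $V_k=(u_{<k},\chi_{\le k},\zeta_{<k},\omega_{<k})$. Since $\zeta$ and $\omega$ are independent of $(S,T,u)$, the variables $S_k$ and $S_k'$ have the same conditional law given $(V_k,u_k,\zeta_k)$. Therefore $(V_k,S_k',y_k',\xi_k')$ has the same law as $(V_k,S_k,y_k,\xi_k)$. In the latter, $\xi_k$ is independent of the first three entries. All primed variables of index less than $k$ are functions of $V_k$, so \eqref{eq: white} follows.

\emph{Step 2: two experiments.} Given all the variables above, draw $z_{<T}$ from $P_y^T$, and call the joint law $P$. Define $Q$ in the same way with $P_{y'}^T$. Since $y-y'=\theta(S-S')$, privacy gives
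\[
D(P\|Q)\le\theta^2e/\sigma^2+c .
\]
Let $t_k=\hat s_k-S_k'$ for $k<T$. Under $Q$, $z_{\le k}$ is generated from $y'_{\le k}$ alone. By \eqref{eq: white} and successive conditioning, for every real $\lambda$,
\[
\E_Q\exp\sum_{k<T}\Big(\lambda\,\xi'_k\cdot t_k-\frac{\lambda^2\sigma^2}{20}|t_k|^2\Big)=1 .
\]
Write $\langle a,b\rangle=\E_P\sum_{k<T}a_k\cdot b_k$. Then \eqref{eq: DV} yields
\begin{equation}\label{eq: test}
\lambda\langle\xi',t\rangle-\frac{\lambda^2\sigma^2}{20}\langle t,t\rangle\le\frac{\theta^2e}{\sigma^2}+c .
\end{equation}

\emph{Step 3: the correlation under $P$.} By \eqref{eq: white}, $\langle\xi',S'\rangle=0$. Under $P$, the noise $\xi$ is independent of $(T,z)$, so $\langle\xi,\hat s\rangle=0$. Also, the seeds are independent of $(S,T,u,z)$, and averaging over them replaces $S'$ by $\bar S$. Thus $\langle\xi',t\rangle=\theta a$, where
\[
a:=\langle S-\bar S,\hat s\rangle=e+\langle S-\bar S,\hat s-S\rangle\ge e-\sqrt{ed}\ge\tfrac34e-d .
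\]
Averaging over the seeds also gives
\[
\langle t,t\rangle=\langle\hat s-\bar S,\hat s-\bar S\rangle+e=d+2e+2\langle S-\bar S,\hat s-S\rangle=d+2a .
\]
Take $\lambda=4\theta/\sigma^2$ in \eqref{eq: test} and multiply by $\sigma^2/\theta^2$. We get
\[
e+\frac{c\,\sigma^2}{\theta^2}\ \ge\ 4a-\tfrac45(d+2a)\ =\ \tfrac{12}5a-\tfrac45d\ \ge\ \tfrac95e-\tfrac{16}5d,
\]
which is $e\le4d+C$.
\end{proof}

\subsection{Individual Trajectories}

\begin{theorem}\label{thm: main}
For every $(\sigma,c)$-private mechanism $M$, there is an input perturbation mechanism $M'$ with variance $\sigma^2/10$ such that
\[
\Err_T(M',s)\le4\,\Err_T(M,s)+C\qquad\text{for all signals $s$ and all horizons $T$.}
\]
In particular, if $M$ is $\rho$-zCDP, this bound holds with an $M'$ that is adaptively $11\rho$-zCDP and a constant $C$ depending only on $B$, $\rho$ and $r$.
\end{theorem}

\begin{proof}
Let $b(s,T)=4\Err_T(M,s)+C$. We only need to consider pairs $(s,T)$ for which $b$ is finite. Let $\mathcal R(\varphi;s,T)$ be the error of input perturbation with the filter $\varphi$. It is convex in $\varphi$.

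Fix a finite set $F$ of pairs and $\eta\in(0,1)$. The vectors in $\mathbb R^F$ that dominate $\mathcal R(\varphi;\cdot)-b$ for some bounded filter form a convex set. If this set missed the open set $(-\infty,\eta)^F$, a separating hyperplane would give a probability on $F$ under which $\mathcal R(\varphi;\cdot)-b$ has mean at least $\eta$ for every bounded filter. This contradicts Proposition \ref{prop: bayes}. So some filter satisfies $\mathcal R<b+\eta$ on $F$.

We conclude by compactness. For each $k$, fix a pair $(s^k,T^k)$ with $T^k>k$. Let $\mathcal B_k$ be the set of $\varphi_k$ such that $\E|\varphi_k(u_{\le k})-s^k_k|^2\le b(s^k,T^k)+1$ when the signal is $s^k$. If there is no such pair, let $\mathcal B_k=\{0\}$. Each $\mathcal B_k$ is a closed ball in a Hilbert space, so $\mathcal B=\prod_k\mathcal B_k$ is compact for the product of the weak topologies. The laws of $u_{\le k}$ under different signals have the same null sets, so each $\mathcal R(\cdot\,;s,T)$ is well defined on $\mathcal B$. Its $k$th term is convex in $\varphi_k$ and, by Fatou's lemma, lower semicontinuous in norm. It is therefore weakly lower semicontinuous, and the sets
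\[
\{\varphi\in\mathcal B:\ \mathcal R(\varphi;s,T)\le b(s,T)+\eta\}
\]
are closed. Any finitely many of them intersect. To see this, let $T_*$ be their largest horizon, add the pairs $(s^k,T^k)$ with $k<T_*$ to the list, and apply the previous paragraph. The resulting filter has $\varphi_k\in\mathcal B_k$ for $k<T_*$, and its later components can be replaced by arbitrary elements of $\mathcal B_k$. Hence all these sets have a common point, which is the required filter.

The last statement follows from Proposition \ref{prop: privacy} with $\sigma^2=10\sigma_0^2/11$.
\end{proof}

\begin{remark}
The filter in Theorem \ref{thm: main} depends on $M$, but the published signal $u$ depends on neither $M$ nor the model. If \eqref{eq: model} is a stochastic model with square-integrable outputs, we can average the bound over $s$. The conditional mean of $s_k$ given $u_{\le k}$ then satisfies the averaged bound against all $(\sigma,c)$-private mechanisms at once.
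\end{remark}

To estimate the state, we place an observer of finite gain after the filter.

\begin{corollary}\label{cor: state}
Suppose that the $g_k$ are $L$-Lipschitz, and let $G$ be a causal map of gain $\gamma$ from output signals to state signals. For every $(\sigma,c)$-private mechanism producing state estimates $\hat x$, input perturbation with variance $\sigma^2/10$ can produce estimates $\tilde x$ such that, for every state trajectory $x$ with output $s$ and every $T$,
\[
\big(\E\|\tilde x-x\|_T^2\big)^{1/2}\le\|G(s)-x\|_T+\gamma\big(4L^2\,\E\|\hat x-x\|_T^2+C\big)^{1/2}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm: main} to the estimates $\hat s_k=g_k(\hat x_k)$, set $\tilde x=G(\varphi(u))$, and use the triangle inequality.
\end{proof}

For a globally contracting observer as in \cite{LeNy} and $w=0$, the term $\|G(s)-x\|_T$ is an initial transient, bounded in $T$. Section \ref{sec: hidden} shows that a factor of order $\gamma L$ is necessary.

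\section{Private Predictors in Feedback}\label{sec: feedback}

In this section and in Theorem \ref{thm: map}, $\nu=\sigma^2+r$ is the total noise variance.

\subsection{Information Is Bounded by Error}

If a predictor is accurate, its own estimates are close to the signal it measures. By privacy, it would then behave similarly if it were fed these estimates instead of the data. But a predictor fed with its own estimates uses no data at all.

This argument needs privacy in closed loop. Without that property, we use two copies and feed each with the estimates of the other. When both copies run on the true signal they are independent, so each sees the estimates of the other as a fixed signal.

Let $\Pi_s^T$ denote the law of $z_{<T}$ when the input is $s+v$.

\begin{theorem}\label{thm: loop}
Let $M$ be a $(\sigma,c)$-private predictor. Put $q=1$ if it is $(\sigma,c)$-private in closed loop, and $q=2$ otherwise. There is a law $Q$ on the sequences $z$, with marginals $Q^T$, such that
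\begin{equation}\label{eq: loop}
\KL{\Pi_s^T}{Q^T}\le q\Big(\frac{\Err_T(M,s)}{2\nu}+c\Big)\qquad\text{for all } s \text{ and } T.
\end{equation}
Consequently, for every random output signal $S$,
\begin{equation}\label{eq: info}
\mathcal I(S;z_{<T})\le q\Big(\frac{\E\,\Err_T(M,S)}{2\nu}+c\Big).
\end{equation}
\end{theorem}

\begin{proof}
Take $q$ copies of $M$, indexed by $i$. The partner $i^*$ of $i$ is the other copy if $q=2$, and $i$ itself if $q=1$. We define two laws for the variables $(z^i_k,\tilde y^i_k)$.

Under $\tilde Q$, at time $k$ we first draw $z_k^i\sim p_k(\cdot\mid z^i_{<k},\tilde y^i_{<k})$, independently for each $i$. We then draw $\tilde y_k^i\sim\Nor(\hat s_k^{i^*},rI)$, again independently. This law does not involve $s$. Let $Q$ be the law of $z^1$ under $\tilde Q$.

Under $\tilde P$, the copies run independently on inputs $y^i=s+v^i$, with independent noises $v^i$, and we define
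\[
\tilde y^i=y^i+\theta(\hat s^{i^*}-s),\qquad\text{where now }\theta=\sigma^2/\nu .
\]
As $s$ is fixed, $y^i_{<k}$ is a function of the variables $(z,\tilde y)$ of index less than $k$. Given these variables, the $z_k^i$ are thus independent with laws $p_k(\cdot\mid z^i_{<k},y^i_{<k})$. Given also the $z_k^i$, the $\tilde y_k^i$ are independent with laws $\Nor(\theta\hat s_k^{i^*}+(1-\theta)s_k,rI)$.

By the chain rule, the divergence of $\tilde P$ from $\tilde Q$ up to time $T$ is the sum over $i$ of
\begin{equation}\label{eq: chain}
\sum_{k<T}\E_{\tilde P}\,\KL{p_k(\cdot\mid z^i_{<k},y^i_{<k})}{p_k(\cdot\mid z^i_{<k},\tilde y^i_{<k})}+\frac{r}{2\nu^2}\Err_T(M,s).
\end{equation}
The last term comes from the Gaussian steps, using $(1-\theta)^2/r=r/\nu^2$. It is also correct for $r=0$, since then $\theta=1$ and these steps coincide.

To bound the first term, condition on $v^i$ and, if $q=2$, on the entire run of the other copy. Then $y^i$ is fixed and $z^i_{<T}$ has law $P_{y^i}^T$. Moreover, $\tilde y^i$ is a fixed signal if $q=2$, and a feedback input if $q=1$. By the chain rule again, the conditional value of the first term is $D(P^T_{y^i}\|P^T_{\tilde y^i})$. Definition \ref{def: kl} bounds its mean by
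\[
\frac{\theta^2}{2\sigma^2}\Err_T(M,s)+c=\frac{\sigma^2}{2\nu^2}\Err_T(M,s)+c .
\]
So \eqref{eq: chain} is at most $\Err_T(M,s)/(2\nu)+c$, and \eqref{eq: loop} follows by data processing. Finally, $\mathcal I(S;z_{<T})\le\E D(\Pi_S^T\|Q^T)$ for any law $Q^T$.
\end{proof}

The splitting of a shift between two noise sources, through $\theta$, is a device familiar from privacy amplification \cite{FMTT}.

\subsection{Input Perturbation at the Same Noise Level}

We now use the law of the feedback loop as a prior for filtering. The next proposition combines two known tools, the information bound for Bayesian mixtures \cite{YB} and the relation between relative entropy and mismatched estimation in Gaussian noise \cite{Duncan,Verdu}.

\begin{proposition}\label{prop: mixture}
Let $K\subset\mathbb R^m$ be compact and convex with diameter $R$, and let $\mu$ be a law on $K^{\mathbb N}$ with marginals $\mu^T$. Input perturbation with variance $\sigma^2$ admits a filter $M'$ and a predictor $M''$ such that, for all $s$, all $T$ and all laws $P$ on $K^T$,
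\[
\Err_T(M',s)\le\Phi,\qquad \Err_T(M'',s)\le\Big(1+\frac{R^2}{4\nu}\Big)\Phi,
\]
where $\Phi=\E_{a\sim P}\|a-s\|_T^2+2\nu D(P\|\mu^T)$.
\end{proposition}

\begin{proof}
The true law of $u_{<T}$ is $\Nor(s_{<T},\nu I)$. Consider the fictitious model in which $a\sim\mu$ and $u$ is $a$ plus the same noise. Let $\pi_k$ be the conditional law of $a_k$ given $u_{<k}$ in that model, and put
\[
\Delta_k=\KL{\Nor(s_k,\nu I)}{\pi_k*\Nor(0,\nu I)} .
\]
The divergence between the joint laws $P(da)\,\Nor(s,\nu I)(du)$ and $\mu^T(da)\,\Nor(a,\nu I)(du)$ is $\Phi/(2\nu)$. Passing to the marginals of $u$ and using the chain rule gives
\begin{equation}\label{eq: sum}
\sum_{k<T}\E\Delta_k\le\frac{\Phi}{2\nu}.
\end{equation}

Let $M''$ use the mean $\bar a_k$ of $\pi_k$. By Hoeffding's lemma, the centered log-moment generating function of $\pi_k*\Nor(0,\nu I)$ at $\lambda\in\mathbb R^m$ is at most $(\nu+R^2/4)|\lambda|^2/2$. Applying \eqref{eq: DV} to linear functions gives $|s_k-\bar a_k|^2\le2(\nu+R^2/4)\Delta_k$. With \eqref{eq: sum}, this proves the second bound.

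For $M'$, fix $k$ and $u_{<k}$. Let $X_t=ta+\beta_t$ for $0\le t\le1/\nu$, where $\beta$ is a Brownian motion in $\mathbb R^m$. When $a\sim\pi_k$, the process $X$ is a diffusion with the bounded drift
\[
b(t,x)=\frac{\int a\,e^{a\cdot x-t|a|^2/2}\,\pi_k(da)}{\int e^{a\cdot x-t|a|^2/2}\,\pi_k(da)} .
\]
For fixed $a$ we have $\nu X_{1/\nu}\sim\Nor(a,\nu I)$, and given this endpoint $X$ is a Brownian bridge whose law does not depend on $a$. So $\Delta_k$ is also the divergence between the laws of the path $X$ for $a=s_k$ and for $a\sim\pi_k$. By Girsanov's theorem,
\[
\Delta_k=\frac12\int_0^{1/\nu}\E_{a=s_k}|s_k-b(t,X_t)|^2\,dt .
\]
Define $\varphi_k=\nu\int_0^{1/\nu}\E[\,b(t,X_t)\mid\nu X_{1/\nu}=u_k\,]\,dt$. The expectation is over the bridge, so $\varphi_k$ depends only on $u_{\le k}$. Jensen's inequality gives $\E[\,|\varphi_k-s_k|^2\mid u_{<k}]\le2\nu\Delta_k$, and \eqref{eq: sum} proves the first bound.
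\end{proof}

\begin{theorem}\label{thm: same}
Let $M$ and $q$ be as in Theorem \ref{thm: loop}, and let $K\subset\mathbb R^m$ be compact and convex with diameter $R$. There is an input perturbation mechanism $M'$ with variance $\sigma^2$ such that
\[
\Err_T(M',s)\le(1+q)\,\Err_T(M,s)+2q\nu c\qquad\text{for all } s\in K^{\mathbb N}\text{ and all } T.
\]
One can take $M'$ to be a predictor if the right-hand side is multiplied by $1+R^2/(4\nu)$.
\end{theorem}

\begin{proof}
Project the estimates of $M$ onto $K$. This does not increase the error for $s\in K^{\mathbb N}$. Apply Proposition \ref{prop: mixture} with $\mu$ the law of the estimates under $Q$, and $P$ their law under $\Pi_s^T$. By \eqref{eq: loop} and data processing, $\Phi\le\Err_T(M,s)+q\Err_T(M,s)+2q\nu c$.
\end{proof}

\begin{remark}
For Gaussian output perturbation in prediction form, $q=1$ and $c=0$. So for bounded outputs, whatever finite-gain observer and causal post-filter are used, a filter on perturbed measurements has the same privacy guarantee and at most twice the output error.
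\end{remark}

\section{Entropy and the Optimal Error}\label{sec: entropy}

\subsection{Topological Entropy}

Let $\mathcal A$ be a compact subset of a separable Hilbert space $H$, and let $\Sigma\subset\mathcal A^{\mathbb N}$ be nonempty, closed and mapped into itself by the shift. Call a subset of $\Sigma$ \emph{$(T,\eta)$-spanning} if every element of $\Sigma$ is within $\eta$ of one of its members at all times $k<T$. Let $N(T,\eta)$ be the least size of such a subset. The topological entropy of the shift on $\Sigma$ is
\[
h(\Sigma)=\lim_{\eta\to0}\limsup_{T\to\infty}\frac1T\log N(T,\eta).
\]
By the variational principle \cite{Walters}, it is the supremum of the Kolmogorov--Sinai entropies of the stationary laws on $\Sigma$. We need the following standard consequence; see \cite{KY} for related converse results.

\begin{proposition}\label{prop: rate}
For each $h'<h(\Sigma)$ there are $d>0$ and a random $S\in\Sigma$ with the following property. For every $T$ and every $H$-valued random signal $U$ with $\E\|U-S\|_T^2\le dT$, we have $\mathcal I(S;U_{<T})\ge h'T$.
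\end{proposition}

\begin{proof}
Take $S$ stationary with entropy greater than $h'$. Take a refining sequence of finite partitions of $\mathcal A$, with diameters tending to zero and with boundaries that are null for the law of $S_0$. The entropy rates of the corresponding label processes tend to the entropy of $S$ \cite[Chapter 4]{Walters}. Fix a partition, with $J$ cells, whose labels $A_k$ have rate $h''>h'$. By subadditivity, the entropy of $A_{<T}$ is at least $h''T$ for all $T$.

Guess $A_k$ by the label of a cell nearest to $U_k$. If the guess is wrong, $S_k$ lies within $2|U_k-S_k|$ of a cell other than its own. So, for every $\eta>0$, the error probability averaged over $k<T$ is at most
\[
p=\Prob(S_0\text{ is within $2\eta$ of another cell})+d/\eta^2 .
\]
This is arbitrarily small if we choose first $\eta$ and then $d$ small. For $p\le1/2$, Fano's inequality and concavity give
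\[
\mathcal I(S;U_{<T})\ge T\big(h''-H_2(p)-p\log J\big),
\]
where $H_2$ is the binary entropy. The right-hand side exceeds $h'T$ for $p$ small.
\end{proof}

\subsection{Discrete-Time Systems}

Let $x_{k+1}=f(x_k)$ and $s_k=g(x_k)$, with $f,g$ continuous and $x_0$ in a compact forward invariant set $\mathsf X$. Let $\Sigma$ be the set of output signals, and assume that $h=h(\Sigma)$ is finite. Let $K$ be the convex hull of $g(\mathsf X)$. The worst-case steady-state error is
\[
\bar\Err(M)=\sup_{x_0\in\mathsf X}\ \limsup_{T\to\infty}\frac1T\Err_T(M,s).
\]

\begin{theorem}\label{thm: map}
For every $\sigma>0$, some input perturbation mechanism with variance $\sigma^2$ has $\bar\Err\le2\nu h$. For every $h'<h$ there is $d>0$, depending only on $\Sigma$ and $h'$, such that every $(\sigma,c)$-private predictor satisfies
\[
\bar\Err(M)\ge\min\{d,\ 2\nu h'/q\},
\]
with $q$ as in Theorem \ref{thm: loop}.
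\end{theorem}

\begin{proof}
For all integers $T,j\ge1$, take the uniform law on a smallest $(T,1/j)$-spanning set. Let $\mu$ be the mixture of these laws with weights $1/(T(T+1)j(j+1))$. Apply Proposition \ref{prop: mixture}, with $P$ the point mass at a member of the spanning set that approximates $s$. For all $s\in\Sigma$, $T$ and $j$,
\[
\Err_T(M',s)\le T/j^2+2\nu\log\big(N(T,1/j)\,T(T+1)j(j+1)\big).
\]
Divide by $T$, and let $T$ and then $j$ tend to infinity.

For the lower bound, take $S$ and $d$ from Proposition \ref{prop: rate}, and project the estimates onto $K$. Then $\Err_T/T$ is bounded, and Fatou's lemma gives $\limsup_T\E\,\Err_T(M,S)/T\le\bar\Err(M)$. If $\bar\Err(M)<d$, Proposition \ref{prop: rate} applies to $U=\hat s$ for large $T$. Together with \eqref{eq: info}, it gives
\[
h'T\le\mathcal I(S;z_{<T})\le q\Big(\frac{\E\,\Err_T(M,S)}{2\nu}+c\Big).
\]
Divide by $T$ and let $T\to\infty$.
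\end{proof}

The upper bound in Theorem \ref{thm: map} uses the current measurement, while the lower bound is for predictors. Under fast sampling this distinction disappears and the bounds meet.

\subsection{Sampled Differential Equations}

Consider $\dot x=f(x)$ on a compact forward invariant set $\mathsf X\subset\mathbb R^n$, with output $g(x)$, where $f$ and $g$ are locally Lipschitz. Cutting each output path into pieces of unit duration gives a set $\Sigma$ as above, with $H=L^2([0,1];\mathbb R^m)$. We call $h=h(\Sigma)$ the \emph{output entropy}. The shift on $\Sigma$ is a factor of the time-one map, so $h$ is at most the topological entropy of the system on $\mathsf X$, which is finite. The two are equal if distinct initial states in $\mathsf X$ give distinct output paths.

We sample with period $\tau=1/\ell$, $\ell$ an integer, so that $s_k=g(x(k\tau))$. We use the scaling that keeps the continuous-time problem fixed. The measurement noise has variance $r/\tau$, corresponding to white noise of intensity $r$. Two signals are adjacent if
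\[
\tau\sum_k|y_k-y_k'|^2\le B^2 .
\]
Let $\Err^*_{\rm ad}$ be the infimum of $\bar\Err(M)$ over all adaptively $\rho$-zCDP mechanisms, and let $\Err^*$ be the infimum over all $\rho$-zCDP mechanisms.

\begin{theorem}\label{thm: flow}
Let $\nu_0=r+B^2/(2\rho)$. For all values of the parameters, $\Err^*\le\Err^*_{\rm ad}\le2\nu_0h$, and input perturbation achieves an error of at most $2\nu_0h$. If the system is fixed, $\nu_0\to0$ and $\tau^2/\nu_0\to0$, then
\[
\frac{\Err^*_{\rm ad}}{2r+B^2/\rho}\longrightarrow h
\qquad\text{and}\qquad
\liminf\frac{\Err^*}{2r+B^2/\rho}\ge\frac h2 .
\]
\end{theorem}

\begin{proof}
In the sampled problem, $\sigma_0^2=B^2/(2\rho\tau)$, and the total noise variance at level $\sigma_0$ is $\nu_0/\tau$. The unit pieces of output paths form a compact set for the uniform norm, so the uniform and $L^2$ distances are uniformly equivalent on it. Hence a sufficiently fine spanning set for $T$ pieces gives an $(\ell T,\eta)$-spanning set for the sampled signals. The entropy of the latter is therefore at most $\tau h$. Theorem \ref{thm: map} and Proposition \ref{prop: privacy}(i) give the upper bound $2(\nu_0/\tau)\tau h$.

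For the lower bounds we may assume $h>0$. Fix $0<h'<h$, and take $S\in\Sigma$ and $d$ from Proposition \ref{prop: rate}. Let $V$ be a Lipschitz constant in time for all output paths, and suppose that $V^2\tau^2\le d/4$.

First let $M$ be a $\rho$-zCDP predictor, with estimates projected onto the convex hull of $g(\mathsf X)$. Put $q=1$ if it is adaptively $\rho$-zCDP, and $q=2$ otherwise. Hold each estimate constant over its sampling interval, and cut the result into unit pieces $U$. If $s$ denotes the samples of $S$, then
\[
\|U-S\|_T^2\le2\tau\|\hat s-s\|_{\ell T}^2+2V^2\tau^2T .
\]
If $\bar\Err(M)<d/4$, Fatou's lemma gives $\E\|U-S\|_T^2\le dT$ for large $T$. For any $\sigma<\sigma_0$, Propositions \ref{prop: privacy} and \ref{prop: rate} and the bound \eqref{eq: info} then give
\[
h'T\le\mathcal I(S;z_{<\ell T})\le q\Big(\frac{\E\,\Err_{\ell T}(M,s)}{2(\sigma^2+r/\tau)}+c\Big),
\]
where $c$ does not depend on $T$. Divide by $T$, let $T\to\infty$, and then let $\sigma\uparrow\sigma_0$. This yields $h'\le q\bar\Err(M)/(2\nu_0)$. So in all cases $\bar\Err(M)\ge\min\{d/4,\,2\nu_0h'/q\}$.

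Now let $M$ be any $\rho$-zCDP mechanism. Delaying its publications and estimates by one sample gives a predictor with the same privacy, adaptive or not. Since $|s_k-s_{k-1}|\le V\tau$, the delay increases $\bar\Err^{1/2}$ by at most $V\tau$. Thus
\[
\bar\Err(M)^{1/2}\ge\min\{d/4,\ 2\nu_0h'/q\}^{1/2}-V\tau .
\]
Divide by $\sqrt{2\nu_0}$, pass to the limit, and let $h'\uparrow h$.
\end{proof}

\begin{remark}
Without measurement noise, the optimal error under adaptive privacy is asymptotically $B^2h/\rho$. It depends on the system only through $h$. In particular, it is the same for all Lipschitz output maps that distinguish initial states, whatever the number of sensors. The value $2\nu_0h$ is the nonlinear counterpart of a classical quantity in linear filtering and control over Gaussian channels, where $h$ is the sum of the real parts of the unstable poles; see \cite{MN,BMF}. The main content of Theorem \ref{thm: flow} is the converse, which holds for mechanisms that involve no Gaussian channel.
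\end{remark}

\section{Examples}\label{sec: examples}

In all the examples $r=0$, and the vectors denoted $e$ with subscripts are orthonormal. We use two elementary facts. Suppose that one of $N$ orthogonal signals of squared norm $\Lambda$ is drawn uniformly and observed in standard white Gaussian noise.
\begin{enumerate}
\item[(a)] The posterior probability of the true signal is at most $\exp(\sqrt\Lambda(\sqrt\Lambda+\xi_0-\max_{0<i<N}\xi_i))$, with $\xi_i$ independent standard normals. The maximum is asymptotic to $\sqrt{2\log N}$. So this posterior probability tends to zero in probability as $N\to\infty$, if $\Lambda>0$ is fixed or if $1\le\Lambda\le(2-\eta)\log N$ with $\eta>0$ fixed.
\item[(b)] The $\chi^2$ divergence of the law of the observation from that of pure noise is $(e^\Lambda-1)/N$. So for fixed $\Lambda$ their total variation distance tends to zero.
\end{enumerate}
We also use that the least mean squared error for estimating one of several orthogonal vectors of norm $a$ is $a^2(1-\E\pi)$, where $\pi$ is the posterior probability of the true one.

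\subsection{The Factor Two Is Optimal}\label{sec: two}

Fix $\eta\in(0,1)$, and let $\Lambda=(2+\eta)\log J$. Choose an integer $\ell\ge\Lambda$, and put $a=\sqrt{\Lambda/\ell}$ and $T=2\ell$. For $i\le N$ and $j\le J$, consider the signal
\[
s_k=a\,e_{ij}\quad(0\le k<\ell),\qquad s_k=a\,e_j\quad(k\ge\ell).
\]
The map $G$ with components $G_j(y)=\big(\sum_{k<\ell}\sum_i(y_k\cdot e_{ij})^2\big)^{1/2}$ is $1$-Lipschitz. Let $M$ estimate $0$ before time $\ell$. At time $\ell$ it publishes $G(y)$ plus standard Gaussian noise, and from then on it estimates $a\,e_{\hat\jmath}$, where $\hat\jmath$ is the index of the largest published component. This is a predictor using output perturbation at level $1$. On the signals above, the true component of $G$ is $\sqrt\Lambda$ and the others vanish. Hence $\Prob(\hat\jmath\ne j)\to0$ as $J\to\infty$, and on every signal
\[
\Err_T(M,s)=(2+\eta+o(1))\log J,
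\]
uniformly in $N$ and $\ell$.

Now consider input perturbation with variance $1$ and any filter. Draw $(i,j)$ uniformly, and let $N\to\infty$ before $J\to\infty$. By (a), the error over the first $\ell$ steps is asymptotically at least $\Lambda$. By (b), applied for each $j$, the data from these steps become independent of $j$. They are then useless for estimating the bounded vector $a\,e_j$. Apply (a) to the next $\lfloor(2-\eta)\log J/a^2\rfloor$ samples. Even given all of them, the error on each is at least $a^2(1-o(1))$. The total error on some signal is therefore at least $(4-o(1))\log J$.

As $\eta$ is arbitrary, the factor $1+q=2$ in Theorem \ref{thm: same} cannot be lowered. Since $\ell$ is arbitrary, the diameter $R=\sqrt2\,a$ can be made as small as we like, so the bound for predictors is also asymptotically sharp.

\subsection{Unmeasured States}\label{sec: hidden}

Keep the first $\ell$ steps of the previous example, and let the output be zero afterwards. Let the state consist of the output and of an unmeasured component, equal to $\gamma\sqrt\Lambda\,e_j$ at time $\ell$ and to zero at other times. Then $L=1$, and the state is recovered exactly from $y$ and $\gamma G(y)$ by a causal map of gain $\sqrt{1+\gamma^2}$.

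The mechanism above has state error $(1+o(1))\Lambda$ as $J\to\infty$. By (b), input perturbation with any fixed positive variance has average state error at least $\gamma^2\Lambda(1-1/J)$ in the limit $N\to\infty$. So the dependence on $\gamma L$ in Corollary \ref{cor: state} has the right order. Output perturbation can be much better for states that are only weakly visible in the measurements.

\subsection{The Noise Must Be Reduced in Theorem \ref{thm: main}}

Fix $A\ge1$. We show that, for $c=0$, input perturbation with variance $\sigma^2$ cannot always achieve a factor $A$. Let $T=1$, $\sigma=1$, $\eta^2=1/(32A)$ and $\mathcal Q(t)=\eta^2$. Consider the signals $0$ and $a(e_0+\eta e_i)$, $1\le i\le N$. Let $M$ publish $|y_0|$ plus standard Gaussian noise. It estimates $a\,e_0$ if the result exceeds $a\sqrt{1+\eta^2}-t$, and $0$ otherwise. Its error is $a^2\mathcal Q(a\sqrt{1+\eta^2}-t)$ on the zero signal and $2\eta^2a^2$ on the others.

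Suppose that a filter $\varphi$, with input noise of variance $1$, is within a factor $A$ on all these signals. By Markov's inequality, the event $\{\varphi\cdot e_0>a/2\}$ has probability at least $3/4$ under each nonzero signal. By (b), for $N$ large it has probability at least $1/2$ under $\Nor(ae_0,I)$. By the Neyman--Pearson lemma, its probability under the zero signal is at least $\mathcal Q(a)$. The error there is at least $a^2\mathcal Q(a)/4$. For $a$ large this exceeds $A\,a^2\mathcal Q(a\sqrt{1+\eta^2}-t)$, a contradiction.

\subsection{One $(\epsilon,\delta)$ Guarantee Is Not Enough}

This example uses the propose-test-release method \cite{DLei}. Fix $\epsilon,\delta>0$, and let $\zeta$ have density proportional to $e^{-\epsilon|x|/B}$ on $[-t,t]$. For $t$ large enough, adding $\zeta$ to a scalar of sensitivity $B$ is $(\epsilon,\delta)$-differentially private. Let $T=1$, and consider the signals $a\,e_i$, $i\le N$, with $a>\sqrt2\,(2t+B)$. Let $\Delta(y_0)$ be the distance from $y_0$ to the nearest of them. Publish this nearest signal if $\Delta(y_0)+\zeta\le t$, and publish $0$ otherwise.

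If two adjacent inputs both have $\Delta>2t$, both outputs are $0$. Otherwise they have the same nearest signal, and the outputs are the same function of $\Delta+\zeta$. The mechanism is thus $(\epsilon,\delta)$-differentially private, and it has zero error on all $N$ signals. By (a), input perturbation with any fixed positive variance has average error at least $a^2(1-o(1))$ as $N\to\infty$, and $a$ can be arbitrarily large. So no dimension-free comparison holds for this larger class of mechanisms.

\section{Conclusion}

Under concentrated differential privacy with $\ell_2$ adjacency and white isotropic Gaussian measurement noise, perturbing the measurements and then filtering is optimal for output estimation up to universal factors in privacy and error and an additive constant. This holds for every nonlinear model. For disturbance-free Lipschitz systems on compact sets, with small noise and fast sampling, it is asymptotically exactly optimal among adaptively private mechanisms, and the optimal error is set by the topological entropy of the output.

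We do not know the best constants in Theorem \ref{thm: main}, nor whether the loss from $q=1$ to $q=2$ is necessary for zCDP without adaptivity. It also remains to determine when finite-dimensional observers, such as contracting ones, can approach these limits.

\end{document}
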